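\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,mathtools,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cg}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Equal covariances in colored Gaussian cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two entries of the covariance matrix of a colored Gaussian cycle can agree on the whole model although no graph symmetry relates them. We ask how many entries can agree when the coloring has no rotational symmetry. For even length $n$ we prove that the maximum is exactly $2n/d$, where $d$ is the least divisor of $n$ greater than $2$. For odd length we prove that the maximum is two if the edges all have one color, or if $n$ has at most two distinct prime factors. In every odd case it exceeds the number of distinct prime factors of $n$ by at most one. We also show that the revised Davies--Marigliano conjecture, stated as a theorem by G\"obel and Misra, fails for every odd composite length, and that it becomes true when pairs of equal covariances are replaced by triples.
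\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model prescribes the zeros of a concentration matrix by means of a graph. In the colored models of H{\o}jsgaard and Lauritzen \cite{HL}, the vertices and edges also carry colors, and entries of the same color are required to be equal. Such equalities can force entries of the covariance matrix to be equal as well. These appear as linear binomials in the vanishing ideal of the model, as in the computations of Sturmfels and Uhler \cite{SU} for the $4$-cycle.

Every symmetry of the colored graph produces binomials of this kind. In \cite{DM}, Davies and Marigliano conjectured that a colored cycle has no others. In \cite{GM}, G\"obel and Misra confirmed this for the lengths $3$, $5$ and $7$, and found counterexamples of both parities. They also stated a revised version \cite[Theorem 1.2]{GM}, according to which the conjecture holds for odd cycles whose edges all have one color.

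Each counterexample in \cite{GM} exhibits two equal covariances. This leaves open how far the conjecture is from the truth, and so we ask the following question.

\begin{quote}
\emph{How many covariances of a colored $n$-cycle can be equal to one another if the coloring has no rotational symmetry?}
\end{quote}

We call such a cycle \emph{aperiodic}. Its symmetry group has order at most two, so symmetry alone would give the answer two. To our knowledge the question has not been studied before. The answer depends strongly on the parity of $n$. We refer to a maximal set of equal entries of the covariance matrix as a \emph{covariance class} (Definition \ref{def:class}).

\begin{theorem}\label{thm:even}
Let $n\ge4$ be even, and let $d$ be the least divisor of $n$ greater than $2$. Then every covariance class of an aperiodic colored $n$-cycle has at most $2n/d$ elements. For every such $n$, the bound is attained by an aperiodic cycle with uniform edge coloring. If $n\ge12d$, this cycle can be chosen with no symmetry other than the identity.
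\end{theorem}

For instance, if $6\mid n$ and $n\ge36$, a cycle without any symmetry can have $2n/3$ equal covariances. Nothing comparable happens for odd cycles. Let $\omega(n)$ be the number of distinct prime factors of $n$. By a \emph{rotation orbit} we mean an orbit of the group of rotations that preserve the coloring.

\begin{theorem}\label{thm:odd}
Let $\cg$ be a colored $n$-cycle, where $n$ is odd. Then every covariance class is a union of at most $\omega(n)+1$ rotation orbits. It is a union of at most two rotation orbits in each of the following cases:
\begin{enumerate}
\item $\omega(n)\le2$;
\item every rotation that preserves the vertex colors also preserves the edge colors.
\end{enumerate}
\end{theorem}

Case (1) includes every odd $n<105$. Case (2) applies whenever the edge coloring is uniform or the vertex coloring alone is aperiodic. The value two is attained by giving one vertex of a uniformly colored cycle a new color. Thus, for uniform edge colorings, the question has an exact answer for every $n$, namely $2$ if $n$ is odd and $2n/d$ if $n$ is even. For the odd cycles outside (1) and (2), we prove only the bound $\omega(n)+1$.

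Theorem \ref{thm:odd} also repairs the revised conjecture. Example \ref{ex:odd} shows that \cite[Theorem 1.2]{GM} is false for every odd composite $n$. The correct statement is that among any \emph{three} equal covariances of an odd cycle with uniform edge coloring, two are related by a symmetry.

The concentration matrix of a cycle is a periodic Jacobi matrix, and we use the transfer matrices, continued fractions and Floquet solutions that are standard in that theory \cite{Teschl}. The upper bound for even cycles depends on which double eigenvalues survive a change of the colors. It is thereby related to the work of Arroyo, Castro and Fillman \cite{ACF} on the number of closed spectral gaps. For odd cycles we expand to second order at the uniform coloring. This gives rational functions that vanish at each other's poles, and the sharp bound in case (2) comes from reducing them modulo $2$.

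Section \ref{sec:prelim} fixes the notation. Section \ref{sec:constr} contains the constructions, including the cycles that attain the bound of Theorem \ref{thm:even}. We prove the upper bounds for even and odd cycles in Sections \ref{sec:even} and \ref{sec:odd}, and we describe the remaining cases in Section \ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Colored Gaussian cycles}: Let $n\ge3$. The vertices of the $n$-cycle are the elements of $\Z_n$, which we represent by integers, and the edges are the pairs $\{p,p+1\}$. A colored cycle $\cg$ has one variable for each color, and no color is used for both a vertex and an edge. We write $w_p$ for the variable of the vertex $p$ and $e_p$ for the variable of the edge $\{p,p+1\}$. The concentration matrix $K$ has the entries
\[
K_{pp}=w_p,\qquad K_{p,p+1}=K_{p+1,p}=-e_p,
\]
and zeros elsewhere. The minus sign does not change the model. As the variables range over $\mathbb R$, these matrices form a linear space $\mathcal L_\cg$, which contains the identity matrix $I$ and the adjacency matrix $A$ of the cycle. The edge coloring is \emph{uniform} if there is only one edge color.

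The \emph{indicator} of a color is the function $f\colon\Z_n\to\{0,1\}$ with $f(p)=1$ exactly when the vertex $p$, respectively the edge $\{p,p+1\}$, has that color.

\medskip
\textbf{Covariance classes and symmetry}: Let $\sigma_{ij}$ be the $(i,j)$ entry of $K^{-1}$, regarded as a rational function of the colors. A linear binomial $\sigma_{ij}-\sigma_{kl}$ lies in the vanishing ideal of the model exactly when the two rational functions agree.

\begin{definition}\label{def:class}
Two unordered pairs of vertices $\{i,j\}$ and $\{k,l\}$, where $i=j$ and $k=l$ are allowed, are equivalent if $\sigma_{ij}=\sigma_{kl}$. A \emph{covariance class} of $\cg$ is a class of this equivalence relation.
\end{definition}

A \emph{symmetry} of $\cg$ is a rotation or reflection that preserves all colors. Every covariance class is a union of orbits of the symmetry group \cite[Proposition 2.2]{DM}.

For integers $i\le j\le i+n$, put $\pi_{i,j}=e_ie_{i+1}\cdots e_{j-1}$. Let $D_{i,j}$ be the determinant of the submatrix of $K$ on the path $i+1,\dots,j-1$, with the conventions $\pi_{i,i}=D_{i,i+1}=1$ and $D_{i,i}=0$. In this notation, the path formula of Jones and West takes the following form.

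\begin{theorem}[{\cite[Theorem 1]{JW}, \cite[Corollary 3.1]{GM}}]
For $i\le j\le i+n$, we have
\begin{equation}\label{eq:JW}
\det(K)\,\sigma_{ij}=\pi_{i,j}D_{j,i+n}+\pi_{j,i+n}D_{i,j}.
\end{equation}
\end{theorem}

The least degree in the edge variables of a monomial in \eqref{eq:JW} is the distance between $i$ and $j$. Hence all pairs in a covariance class $C$ have the same distance $a\le n/2$, and we describe $C$ by the set
\[
S=\{i\in\Z_n:\{i,i+a\}\in C\}.
\]
We have $|C|=|S|$ if $a<n/2$, and $|C|=|S|/2$ if $a=n/2$. The letters $C$, $a$ and $S$ keep this meaning throughout the paper.

\section{Constructing equal covariances}\label{sec:constr}

All cycles in this section have uniform edge coloring. By homogeneity we may set the edge variable to $1$, so that a cycle is given by a word in the vertex variables. We begin with odd cycles.

\begin{example}\label{ex:odd}
Let $n=bm$ with $b,m\ge3$, and take four vertex colors $x,y,y',z$. Put $U=y'y^{b-2}$ and
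\[
w_0w_1\cdots w_{n-1}=zU\,(xU)^{m-1}.
\]
The only vertex of color $z$ has neighbors of different colors, so the identity is the only symmetry.

The submatrix of $K^{-1}$ on the vertices $0,b,\dots,(m-1)b$ is the inverse of a Schur complement, which is obtained by eliminating the $m$ copies of $U$. Every copy contributes the same $2\times2$ correction. The Schur complement is therefore the matrix of an $m$-cycle with equal edge weights and diagonal $(z-c,x-c,\dots,x-c)$, for some rational function $c$. It is invariant under $p\mapsto-p$, and so $\sigma_{b,b}=\sigma_{-b,-b}$.
\end{example}

For odd composite $n$, this contradicts \cite[Theorem 1.2]{GM}. The step that fails there is Lemma 4.9. Indeed, for $n=9$ the example says that the paths $UxUzU$ and $UzUxU$ have the same determinant, and these are neither identical nor reflections of each other. The mechanism is a latent symmetry in the sense discussed in \cite{KSSW}, and words of the same shape give the coincidences among ribbon Schur functions in \cite{BTW}.

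Large classes in even cycles need a different mechanism. For a variable $x$ and a word $W=x_1\cdots x_k$, let
\[
T(x)=\begin{pmatrix}x&-1\\1&0\end{pmatrix},\qquad T(W)=T(x_1)\cdots T(x_k).
\]
The recurrence for tridiagonal determinants gives
\begin{equation}\label{eq:transfer}
T(w_{i+1}\cdots w_j)=\begin{pmatrix}D_{i,j+1}&-D_{i,j}\\D_{i+1,j+1}&-D_{i+1,j}\end{pmatrix}.
\end{equation}
In particular, reversing $W$ does not change the diagonal entries of $T(W)$. The next proposition uses the classical fact that two generic elements of $\mathrm{SL}_2$ with the same trace are interchanged by a conjugation.

\begin{proposition}\label{prop:blocks}
Let $U$ and $V$ be words of length $b$ with $\tr T(U)=\tr T(V)=\tau$, and put $G=T(U)+T(V)-\tau I$. Let $n=2N$ with $b\mid N$. Suppose that $w_1\cdots w_N$ is a concatenation of blocks $U$ and $V$, and that $w_{N+1}\cdots w_n$ is obtained from it by interchanging the two kinds of blocks. Then, for every $i$ divisible by $b$,
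\begin{equation}\label{eq:blocks}
\begin{pmatrix}\sigma_{i,i+N+1}&-\sigma_{i,i+N}\\ \sigma_{i+1,i+N+1}&-\sigma_{i+1,i+N}\end{pmatrix}=cG,
\qquad\text{where}\quad c=-\frac{\tr\big(T(w_1\cdots w_N)G\big)}{\det(G)\det(K)}.
\end{equation}
\end{proposition}

\begin{proof}
The matrix $G$ has trace zero. Its determinant is a nonzero polynomial, since it becomes $4-\tau^2$ when all vertex variables are set equal. By the Cayley--Hamilton theorem,
\[
G\,T(U)=T(V)T(U)-I=T(V)\,G,
\]
and likewise $G\,T(V)=T(U)\,G$. Put $M_i=T(w_{i+1}\cdots w_{i+N})$. For $b\mid i$, we obtain $M_{i+N}=GM_iG^{-1}$.

By \eqref{eq:JW} and \eqref{eq:transfer}, the left side of \eqref{eq:blocks}, multiplied by $\det(K)$, equals $M_i-\adj(M_{i+N})$. As $\adj(G)=-G$, this matrix is
\[
\big(M_iG-G\adj(M_i)\big)G^{-1}=\big(M_iG+\adj(M_iG)\big)G^{-1}=\tr(M_iG)\,G^{-1}.
\]
We have $G^{-1}=-G/\det(G)$, so it remains to show that $\tr(M_iG)$ does not depend on $i$. Write $M_i=PQ$, where $P$ is the matrix of the first block. Then $M_{i+b}=QGPG^{-1}$, and hence $\tr(M_{i+b}G)=\tr(QGP)=\tr(M_iG)$.
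\end{proof}

\begin{proof}[Proof that the bound in Theorem \ref{thm:even} is attained]
Let $N=n/2$. Either $d=4$, or $d$ is an odd prime dividing $N$.

\textbf{Case I: $d=4$.} Take $b=2$, $U=xy$ and $V=yx$. Then
\[
G=\begin{pmatrix}xy&-(x+y)\\x+y&-xy\end{pmatrix},
\]
and \eqref{eq:blocks} gives $\sigma_{p,p+N}=c(x+y)$ for both even and odd $p$. These are $N=2n/d$ equal covariances.

\textbf{Case II: $d$ is odd.} Take $b=d$, $U=zxy^{d-2}$ and $V=zy^{d-2}x$. The traces agree because $V$ is a cyclic shift of the reverse of $U$. By \eqref{eq:blocks}, we have $\sigma_{i+1,i+N}=-cG_{22}$ for $i\equiv0\pmod d$.

The word $w_2\cdots w_{n+1}$ also satisfies the hypotheses of Proposition \ref{prop:blocks}, with the blocks $U'=xy^{d-2}z$ and $V'=y^{d-2}xz$. Passing to this word conjugates both $G$ and $T(w_1\cdots w_N)$ by $T(z)$, so $c$ is unchanged. The entry $G_{22}$ is unchanged as well, since $U'$ and $V'$ are the reverses of $V$ and $U$. Thus $\sigma_{i+1,i+N}=-cG_{22}$ also for $i\equiv1\pmod d$. Together, these are $2n/d$ distinct pairs at distance $N-1$.

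It remains to arrange the blocks. Let $m=N/b$, and call a place where two different blocks meet a \emph{junction}. Junctions can be recognized from the coloring. In Case I they are the edges whose ends have the same color, and in Case II they are the vertices of color $z$ whose neighbors have the same color. This common color is $y$ at a junction $UV$ and $x$ at a junction $VU$.

The cycle $U^mV^m$ has one junction of each type, and so it is aperiodic. If $n\ge12d$, then $m\ge6$, and we take
\[
U\,V^2\,U^{m-3}\,V\,U^2\,V^{m-3}.
\]
Since $1$, $2$ and $m-3$ are distinct, the only rotations or reflections that preserve the set of junctions are the identity and the rotation by $N$. The latter interchanges the two types, so it is not a symmetry.
\end{proof}

\begin{example}
For the $8$-cycle $xy\,xy\,yx\,yx$, formula \eqref{eq:JW} gives
\begin{align*}
\det(K)\,\sigma_{04}&=(x^2y-2x)+(xy^2-2y),\\
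\det(K)\,\sigma_{26}&=(xy^2-x-y)+(x^2y-x-y).
\end{align*}
The sums agree although the summands do not. In the same way, all four antipodal covariances equal $(x+y)(xy-2)/\det(K)$.
\end{example}

\section{Analysis of even cycles}\label{sec:even}

In this section $n=2N$, the coloring is arbitrary, and $C$ is a covariance class. For an $n$-th root of unity $\zeta\neq\pm1$, the matrix $-A\in\mathcal L_\cg$ has the double eigenvalue $-\zeta-\zeta^{-1}$, with the eigenvectors $(\zeta^p)_p$ and $(\zeta^{-p})_p$. We say that $\zeta$ \emph{splits} if $\mathcal L_\cg$ contains matrices arbitrarily close to $-A$ whose two eigenvalues near $-\zeta-\zeta^{-1}$ are distinct.

\begin{lemma}\label{lem:split}
Let $\zeta\ne\pm1$ be an $n$-th root of unity.
\begin{enumerate}
\item If $\zeta$ splits, then $i\mapsto\zeta^{2i}$ takes at most two values on $S$.
\item If $\zeta$ does not split, then $\sum_{p\in\Z_n}f(p)\zeta^{2p}=0$ for the indicator $f$ of every color.
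\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1)} If $K\in\mathcal L_\cg$, then $K+\lambda I\in\mathcal L_\cg$, and so the entries of $(K+\lambda I)^{-1}$ are constant on $C$. Taking a residue in $\lambda$ shows that $v_iv_{i+a}$ is constant on $S$ whenever $v$ is a real unit eigenvector for a simple eigenvalue of $K$. Letting $K$ tend to $-A$, we obtain a vector with the same property of the form $v_p=c\zeta^p+\bar c\zeta^{-p}$, where $c\ne0$. The claim follows from
\[
v_iv_{i+a}=|c|^2(\zeta^a+\zeta^{-a})+2\operatorname{Re}(c^2\zeta^a\zeta^{2i}).
\]

\textbf{2)} Let $B$ be the derivative of $K$ with respect to the color. The derivatives at $\varepsilon=0$ of the two relevant eigenvalues of $-A+\varepsilon B$ are the eigenvalues of the compression of $B$ to the eigenspace. Hence this compression is scalar. The vector $v=(\zeta^p)_p$ satisfies $v^{\mathsf T}v=0$, and therefore $v^{\mathsf T}Bv=0$. This is the stated sum, up to the factor $-2\zeta$ in the case of an edge color.
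\end{proof}

We also need to know which color counts are determined by a covariance. For a fixed color with indicator $f$, put $F_\ell(p)=f(p)+\dots+f(p+\ell-1)$. The number of occurrences of the color on the arc from $i-t$ to $i+a+t$ is
\[
c_t(i)=\begin{cases}F_{a+2t+1}(i-t)&\text{for a vertex color,}\\ F_{a+2t}(i-t)&\text{for an edge color.}\end{cases}
\]

\begin{lemma}\label{lem:counts}
Suppose that $r=N-a$ is positive. Then $c_t$ is constant on $S$ for $0\le t\le r-1$ in the case of a vertex color, and for $0\le t\le r$ in the case of an edge color.
\end{lemma}

\begin{proof}
For $0<z<1$, the inverse of $K=(z+z^{-1})I-A$ has the entries
\[
(K^{-1})_{pq}=(z^{-1}-z)^{-1}\sum_{q'\equiv q\ (\mathrm{mod}\ n)}z^{|p-q'|}.
\]
The derivative of $K^{-1}$ with respect to the color is $-K^{-1}BK^{-1}$, and its entries are constant on $C$. Let $i\in S$ and $j=i+a$. For a vertex color, the $(i,j)$ entry is, up to a factor depending only on $z$,
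\[
\sum_{j'\equiv j}\sum_{p\in\Z}f(p)z^{|p-i|+|p-j'|}=c_0z^a+\sum_{t\ge1}(c_t-c_{t-1})z^{a+2t}+O(z^{n-a}),
\]
where the error term comes from $j'\ne j$. Since $n-a=a+2r$, this series determines $c_0,\dots,c_{r-1}$. For an edge color we obtain instead
\begin{multline*}
\sum_{j'\equiv j}\sum_{p\in\Z}f(p)\big(z^{|p-i|+|p+1-j'|}+z^{|p+1-i|+|p-j'|}\big)\\
=c_0(z^{a-1}+z^{a+1})+2\sum_{t\ge1}(c_t-c_{t-1})z^{a+2t-1}+c'z^{n-a-1}+O(z^{n-a}).
\end{multline*}
Here $c'=F_n(0)-c_0$ if $a>0$, and $c'=2F_n(0)$ if $a=0$. Thus the series determines $c_0,\dots,c_r$ one after another.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:even}]
Let $\cg$ be aperiodic. If some $\zeta$ splits for which $\zeta^2$ has order $h\ge3$, then Lemma \ref{lem:split}(1) gives $|C|\le|S|\le2n/h\le2n/d$.

We may therefore assume that no such $\zeta$ splits. For the indicator $f$ of a color, put $f^+(p)=f(p)+f(p+N)$. By Lemma \ref{lem:split}(2), the Fourier transform of $f^+$ on $\Z_N$ is supported on $\{1,-1\}$. So $f^+(p)$ depends only on the parity of $p$ if $N$ is even, and $f^+$ is constant if $N$ is odd.

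\medskip
\textbf{Case I: $N$ is even.} Here $d\le4$, and it suffices to prove $|C|\le N$. Suppose that $|C|>N$. Then $a<N$ and $|S|>N$. The rotation by $N$ is not a symmetry, so we can choose a color for which $f^+=1$ on a parity class $E\subset\Z_n$.

The counts in Lemma \ref{lem:counts} are sums of $f$ over intervals with a common center. Their lengths run in steps of two, either from $N-r+1$ to $N+r-1$ or from $N-r$ to $N+r$. Hence there is a translate $S'$ of $S$ on which either $F_N(p)$ is constant, or both $F_{N+1}(p)$ and $F_{N-1}(p+1)$ are constant.

In the first case, note that $F_N(p+1)-F_N(p)=f(p+N)-f(p)\ne0$ for $p\in E$. So $S'$ contains at most one element of each of the $N$ pairs $\{p,p+1\}$ with $p\in E$, which contradicts $|S'|>N$.

In the second case, $f^+(p)=F_{N+1}(p)-F_{N-1}(p+1)$ is constant on $S'$. Since $S'$ meets both parity classes, $f^+=1$ everywhere. Then $F_{N-1}(p+1)+F_{N-1}(p+N+1)=N-1$ is odd. So $S'$ never contains both $p$ and $p+N$, which is again a contradiction.

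\medskip
\textbf{Case II: $N$ is odd.} We show that the rotation by $2$ is a symmetry, so that this case does not occur. The argument is close to the way closed gaps are counted in \cite{ACF}.

Now no $\zeta$ splits. So for every $K\in\mathcal L_\cg$ near $-A$, there are $N-1$ distinct values of $\lambda$ at which $K+\lambda I$ has corank two, and its adjugate vanishes at these values. By \eqref{eq:JW}, the $(p,p+N)$ entry of the adjugate is a polynomial in $\lambda$ of degree $N-1$ with leading coefficient $\pi_{p,p+N}+\pi_{p+N,p+n}$. These polynomials have the same roots for all $p$. Therefore
\[
Q_p=\frac{\pi_{p,p+N}D_{p+N,p+n}+\pi_{p+N,p+n}D_{p,p+N}}{\pi_{p,p+N}+\pi_{p+N,p+n}}
\]
is independent of $p$ near $-A$, and hence also as a rational function.

Every $f^+$ is constant. So either there is one vertex color, or there are two vertex colors $x,y$, which are interchanged by $p\mapsto p+N$. In the latter situation, let $s_p=1$ if $w_p=x$ and $s_p=-1$ otherwise. Set all edge variables to $1$. The part of highest degree of $2Q_p$ is $x^ky^l+x^ly^k$, where
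\[
k-l=h_p:=s_{p+1}+\dots+s_{p+N-1}.
\]
Hence $|h_p|$ is constant. The numbers $h_p$ are even, and $h_{p+1}-h_p=-s_p-s_{p+1}$ has absolute value at most two. It follows that $h_p$ is constant, and so $s_{p+1}=-s_p$.

In the same way, there is either one edge color or a pair of edge colors interchanged by $p\mapsto p+N$. In the latter situation, let the signs $s_p$ now record the edge colors. Substitute $e_p=\exp(\tau s_p)$ and set all vertex variables equal to $\lambda$. The coefficient of $\lambda^{N-3}$ in $Q_p$ is
\[
-(N-2)\cosh(2\tau)+k_p\sinh(2\tau)\tanh(\tau h_p),
\]
where now $h_p=s_p+\dots+s_{p+N-1}$ and $k_p=s_{p+1}+\dots+s_{p+N-2}$. Both numbers are odd, and thus nonzero. The function $k_p\tanh(\tau h_p)$ is independent of $p$. Dividing its derivative at $0$ by its limit at $+\infty$, we find that $|h_p|$ is constant. Since $h_{p+1}-h_p=-2s_p\neq0$, we get $h_{p+1}=-h_p$ and $s_p=h_p$. So the edge colors alternate as well, and the rotation by $2$ is a symmetry.
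\end{proof}

\section{Analysis of odd cycles}\label{sec:odd}

From now on $n$ is odd, and $C$ is a covariance class. We start from the observation of G\"obel and Misra \cite[Proposition 4.8]{GM} that the two summands in \eqref{eq:JW} cannot compensate for each other.

\begin{lemma}\label{lem:paths}
With $j=i+a$, each of the following is constant for $i\in S$:
\[
\frac{D_{i,j}}{\pi_{i,j}},\qquad\frac{D_{j,i+n}}{\pi_{j,i+n}},\qquad\frac{\pi_{i,j}}{w_iw_{i+1}\cdots w_j}.
\]
\end{lemma}

\begin{proof}
A path determinant involves only the squares of the edge variables. So the degrees of the two summands of \eqref{eq:JW} in these variables are congruent to $a$ and $n-a$ modulo $2$, and each summand is constant on $S$. Dividing by $e_1\cdots e_n$ gives the first two claims. The third follows from the term $\pi_{i,j}w_{j+1}\cdots w_{i+n-1}$ of least degree in the edge variables.
\end{proof}

We expand these equalities at the uniform coloring. Let $\mathcal U$ be the real span of the indicators of the edge colors and of the functions $p\mapsto f(p)+f(p+1)$, where $f$ is the indicator of a vertex color. The letters $\alpha,\beta,\gamma$ denote $n$-th roots of unity, and we write a function on $\Z_n$ as $u(p)=\sum_\alpha\hat u(\alpha)\alpha^p$. We say that $\alpha$ \emph{separates} $i$ and $i'$ if $\alpha^i\ne\alpha^{i'}$. For a function $Z$ on the $n$-th roots of unity, we put
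\[
m_Z(\lambda)=\sum_\alpha\frac{Z(\alpha)}{\lambda-\lambda_\alpha},\qquad\text{where }\lambda_\alpha=\alpha+\alpha^{-1}.
\]

\begin{proposition}\label{prop:second}
Let $i,i'\in S$ be distinct, let $j=i+a$ and $j'=i'+a$, and let $u\in\mathcal U$. Put $u^*(p)=u(i+j'-1-p)$. Define $X(1)=Y(1)=0$ and, for $\alpha\ne1$,
\[
X(\alpha)=\frac{(\hat u(\alpha)-\hat u^*(\alpha))\,\alpha^j}{1-\alpha},\qquad
Y(\alpha)=\frac{\hat u(\alpha)(\alpha^{j'}-\alpha^j)}{1-\alpha}.
\]
Then the following statements hold.
\begin{enumerate}
\item If $\beta$ separates $i$ and $i'$, then $X(\beta)=0$, that is, $\hat u(\beta^{-1})=\beta^{i+j'-1}\hat u(\beta)$.
\item If $\alpha$ does not separate $i$ and $i'$, then $X(\alpha)\,m_Y(\lambda_\alpha)=0$.
\item If $\beta$ separates $i$ and $i'$, then
$(\lambda_\beta-2)\,Y(\beta)\,m_X(\lambda_\beta)=\sum_\alpha X(\alpha)Y(\beta/\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
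Choose integer representatives $i<i'$, and fix $0<q<1$. By the definition of $\mathcal U$, for every $\varepsilon$ we can give positive values to the colors so that
\[
\eta_p:=\frac{e_p^2}{w_pw_{p+1}}=\frac{q}{(1+q)^2}\exp(\varepsilon u(p)).
\]
By the implicit function theorem, for small $\varepsilon$ the equations
\[
R_p=\frac1{1-\eta_pR_{p+1}},\qquad L_p=\frac1{1-\eta_{p-1}L_{p-1}}
\]
have unique $n$-periodic solutions close to $1+q$, and these are analytic in $\varepsilon$. If $R^*$ is defined like $R$ with $u^*$ in place of $u$, then $L_p=R^*_{i+j'-p}$.

\medskip
\textbf{An exact identity.} Define positive sequences on $\Z$ by $\psi_0=\varphi_0=1$ and
\[
\frac{\psi_{p+1}}{\psi_p}=\frac{e_pR_{p+1}}{w_{p+1}},\qquad
\frac{\varphi_p}{\varphi_{p+1}}=\frac{e_pL_p}{w_p}.
\]
Both solve $e_{p-1}v_{p-1}+e_pv_{p+1}=w_pv_p$, so $W=e_p(\varphi_{p+1}\psi_p-\varphi_p\psi_{p+1})$ is independent of $p$. A shift by $n$ multiplies $\psi$ by a constant $\mu$ close to $q^{n/2}$, and it multiplies $\varphi$ by a constant close to $q^{-n/2}$. Hence $W\ne0$, and the second constant is $\mu^{-1}$.

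As functions of $j$, both $\varphi_j\psi_i-\varphi_i\psi_j$ and $WD_{i,j}/\pi_{i,j}$ solve the recurrence, and they agree at $j=i$ and $j=i+1$. Applying this to both arcs gives
\[
\varphi_j\psi_i-\varphi_i\psi_j=W\frac{D_{i,j}}{\pi_{i,j}},\qquad
\mu^{-1}\varphi_i\psi_j-\mu\,\varphi_j\psi_i=W\frac{D_{j,i+n}}{\pi_{j,i+n}}.
\]
Since $\mu\ne\mu^{-1}$, the right sides determine $\varphi_i\psi_j$. By Lemma \ref{lem:paths}, we get $\varphi_i\psi_j=\varphi_{i'}\psi_{j'}$. Write the quotient of these two numbers as a product of the ratios above. The factors $e_p$ and $w_p$ cancel by the third claim of Lemma \ref{lem:paths}, and there remains
\begin{equation}\label{eq:exact}
\prod_{p=j+1}^{j'}R_p=\prod_{p=i}^{i'-1}L_p=\prod_{p=j+1}^{j'}R^*_p.
\end{equation}

\medskip
\textbf{The expansion.} Write $R_p=(1+q)\exp(\rho_p)$ with $\rho_p=\varepsilon r_p+\varepsilon^2s_p+O(\varepsilon^3)$. The equation for $R$ becomes $\exp(-\rho_p)=1+q-q\exp(\varepsilon u(p)+\rho_{p+1})$. Hence
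\[
r_p=q\,(u(p)+r_{p+1}),\qquad s_p=qs_{p+1}+\frac{1+q}{2q}\,r_p^2,
\]
and the periodic solutions are
\[
r_p=q\sum_\alpha\frac{\hat u(\alpha)\alpha^p}{1-q\alpha},\qquad
s_p=\frac{q(1+q)}2\sum_{\alpha,\beta}\frac{\hat u(\alpha)\hat u(\beta)(\alpha\beta)^p}{(1-q\alpha)(1-q\beta)(1-q\alpha\beta)}.
\]
Put $\Delta(\gamma)=\sum_{p=j+1}^{j'}\gamma^p$, which equals $\gamma(\gamma^{j'}-\gamma^j)/(\gamma-1)$ for $\gamma\ne1$. The terms of first order in the logarithm of \eqref{eq:exact} give
\[
\sum_\alpha\frac{(\hat u(\alpha)-\hat u^*(\alpha))\Delta(\alpha)}{1-q\alpha}=0\qquad\text{for all }0<q<1.
\]
The functions $(1-q\alpha)^{-1}$ are linearly independent, and $\hat u^*(\alpha)=\alpha^{-(i+j'-1)}\hat u(\alpha^{-1})$. This proves (1).

The terms of second order give
\[
\sum_{\alpha,\beta}\frac{\big(\hat u(\alpha)\hat u(\beta)-\hat u^*(\alpha)\hat u^*(\beta)\big)\Delta(\alpha\beta)}{(1-q\alpha)(1-q\beta)(1-q\alpha\beta)}=0.
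\]
The terms with $\alpha\beta=1$ vanish by the formula for $\hat u^*$. The terms in which both roots separate $i$ and $i'$ vanish by (1). If neither root separates and $\alpha\beta\ne1$, then $\Delta(\alpha\beta)=0$. By symmetry we may thus restrict the sum to non-separating $\alpha$ and separating $\beta$, and we may omit $\alpha=1$ because $\hat u^*(1)=\hat u(1)$. With $\gamma=\alpha\beta$, we obtain
\[
\sum_{\alpha,\beta}X(\alpha)Y(\beta)\,\frac{\gamma(1-\alpha)(1-\beta)}{(\gamma-1)(1-q\alpha)(1-q\beta)(1-q\gamma)}=0.
\]
Here $\alpha,\beta,\gamma$ are distinct, and $\gamma$ separates $i$ and $i'$. By the identity
\begin{equation}\label{eq:lambda}
\alpha\beta(\lambda_\alpha-\lambda_\beta)=(\alpha\beta-1)(\alpha-\beta),
\end{equation}
the fraction has the partial fraction decomposition
\[
\frac{\alpha(1-\alpha)}{(\lambda_\alpha-\lambda_\beta)(1-q\alpha)}
+\frac{\beta(1-\beta)}{(\lambda_\beta-\lambda_\alpha)(1-q\beta)}
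-\frac{\gamma(1-\gamma)}{(\lambda_\gamma-2)(1-q\gamma)}.
\]
The total coefficient of $(1-q\nu)^{-1}$ vanishes for every root of unity $\nu$. For non-separating $\nu$ this is (2), and for separating $\nu$ it is (3).
\end{proof}

Since $n$ is odd, the pair $\{i,i+a\}$ determines $i$. So two pairs of $C$ lie in the same rotation orbit exactly when the rotation by the difference of the corresponding elements of $S$ is a symmetry. Let $S_0\subseteq S$ be a set of at least two elements that represent distinct rotation orbits. Let $\Omega$ be the set of all $\alpha$ such that $i\mapsto\alpha^i$ is not constant on $S_0$ and $\hat f(\alpha)\ne0$ for the indicator $f$ of some color.

\begin{lemma}\label{lem:Omega}
Every $\alpha\in\Omega$ takes exactly two values $\alpha^i$ on $S_0$. Moreover, for distinct $i,i'\in S_0$, the following statements hold in the notation of Proposition \ref{prop:second}.
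\begin{enumerate}
\item If $\alpha\in\Omega$ does not separate $i$ and $i'$, then $m_Y(\lambda_\alpha)=0$ for every $u\in\mathcal U$.
\item More than half of the elements of $\Omega$ separate $i$ and $i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $n$ is odd, $1+\alpha\ne0$ for all $\alpha$. So a generic $u\in\mathcal U$ satisfies $\hat u(\alpha)\ne0$ on all of $\Omega$. By Proposition \ref{prop:second}(1), any two distinct values of $\alpha\in\Omega$ on $S_0$ have the product $\alpha^{1-a}\hat u(\alpha^{-1})/\hat u(\alpha)$. Hence there cannot be three values.

\textbf{1)} Choose $i''\in S_0$ with $\alpha^{i''}\ne\alpha^i$, and put $j''=i''+a$. Proposition \ref{prop:second}(1), applied to $i$ and $i''$, shows that $\hat u^*(\alpha)=\alpha^{i''-i'}\hat u(\alpha)$. Therefore
\begin{equation}\label{eq:X}
X(\alpha)=\frac{\hat u(\alpha)(\alpha^j-\alpha^{j''})}{1-\alpha}.
\end{equation}
For generic $u$ this is nonzero, and Proposition \ref{prop:second}(2) gives $m_Y(\lambda_\alpha)=0$. This equation is linear in $u$, so it holds on all of $\mathcal U$.

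\textbf{2)} Proposition \ref{prop:second}(1) gives $Y(\beta^{-1})=\beta^{-a}Y(\beta)$. Hence
\begin{equation}\label{eq:res}
\operatorname{Res}_{\lambda=\lambda_\beta}m_Y=(1+\beta^{-a})Y(\beta).
\end{equation}
For generic $u$, the poles of $m_Y$ are thus exactly the $\lambda_\beta$ with $\beta\in\Omega$ separating $i$ and $i'$. There is such a $\beta$, because the rotation by $i'-i$ is not a symmetry. So $m_Y$ is a nonzero rational function with simple poles that vanishes at infinity, and it has fewer finite zeros than poles. The claim follows from (1), since $\alpha\mapsto\lambda_\alpha$ is two-to-one on $\Omega$.
\end{proof}

Each $\alpha\in\Omega$ therefore defines a partition of $S_0$ into two parts. Let $\Gamma\subseteq\Z_n$ be the subgroup generated by the differences of the elements of $S_0$, and let $o(\alpha)>1$ be the order of $\alpha$ as a character of $\Gamma$.

\begin{lemma}\label{lem:coprime}
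If $\alpha,\beta\in\Omega$ define different partitions of $S_0$, then $o(\alpha)$ and $o(\beta)$ are coprime. In particular, at most $\omega(n)$ partitions occur.
\end{lemma}

\begin{proof}
Suppose that a prime $\ell$ divides both orders. Since $\Gamma$ is cyclic, a character $\chi$ of $\Gamma$ of order $\ell$ is a power of both $\alpha$ and $\beta$. Fix $i_0\in S_0$. The function $i\mapsto\chi(i-i_0)$ is not constant on $S_0$, but it is constant on the two parts of each partition. So the partitions coincide.
\end{proof}

\begin{proof}[Proof of the general bound and of case (1) in Theorem \ref{thm:odd}]
Label the two parts of each partition by $1$ and $-1$. This assigns to every $i\in S_0$ a vector in $\{1,-1\}^\Omega$. These vectors have pairwise negative inner products by Lemma \ref{lem:Omega}(2), and they span a space of dimension at most $\omega(n)$ by Lemma \ref{lem:coprime}. A Euclidean space of dimension $k$ contains at most $k+1$ vectors with pairwise negative inner products. Hence $|S_0|\le\omega(n)+1$.

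Now suppose that $C$ contains three rotation orbits, and take $S_0=\{i_1,i_2,i_3\}$. Then $\Omega=\Omega_1\sqcup\Omega_2\sqcup\Omega_3$, where the elements of $\Omega_k$ separate $i_k$ from the other two points. By Lemma \ref{lem:Omega}(2),
\begin{equation}\label{eq:triangle}
|\Omega_h|<|\Omega_k|+|\Omega_l|\qquad\text{whenever }\{h,k,l\}=\{1,2,3\}.
\end{equation}
So all three sets are nonempty, and Lemma \ref{lem:coprime} gives $\omega(n)\ge3$.
\end{proof}

\subsection{The revised conjecture for triples}
To remove the dependence on $\omega(n)$, we use Proposition \ref{prop:second}(3) and the fact that an indicator takes only the values $0$ and $1$.

\begin{proof}[Proof of case (2) in Theorem \ref{thm:odd}]
Suppose that $C$ contains three rotation orbits. Take $S_0=\{i_1,i_2,i_3\}$ and $\Omega_1,\Omega_2,\Omega_3$ as above, and put $j_k=i_k+a$. Throughout the proof, $\{h,k,l\}=\{1,2,3\}$. Each set $\Omega_k$ is stable under Galois conjugation.

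By hypothesis, the rotation by $i_2-i_1$ does not preserve the vertex colors. So there is a vertex color whose indicator $f$ has a nonzero Fourier coefficient in $\Omega$. We take $u(p)=f(p)+f(p+1)$. Write $f=f_0+f_1+f_2+f_3$, where $f_k$ is the part of the Fourier series supported on $\Omega_k$ for $k=1,2,3$. These functions are real, and $f_0$ is $\Gamma$-invariant. Define
\[
y_k(t)=f_k(j_l+t)-f_k(j_k+t),\qquad
m_k(\lambda)=\sum_{\alpha\in\Omega_k}\frac{1+\alpha}{1-\alpha}\cdot\frac{\hat y_k(\alpha)}{\lambda-\lambda_\alpha}.
\]
The function $y_k$ does not depend on the choice of $l\ne k$. For $(i,i')=(i_k,i_l)$, we have $m_Y=m_k-m_l$. By \eqref{eq:res} the $m_k$ are not all zero, and by Lemma \ref{lem:Omega}(1),
\begin{equation}\label{eq:interp}
m_k(\lambda_\alpha)=m_l(\lambda_\alpha)\qquad\text{for }\alpha\in\Omega_h.
\end{equation}

\medskip
\textbf{Step 1: The $y_k$ take values in $\{0,1,-1\}$ and have disjoint supports.}
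Let $o_k$ be the least common multiple of the $o(\alpha)$ with $\alpha\in\Omega_k$. Then $f_k$ is invariant under $o_k\Gamma$. The numbers $o_1,o_2,o_3$ are pairwise coprime by Lemma \ref{lem:coprime}, so the map $\Gamma\to\prod_k\Gamma/o_k\Gamma$ is surjective. On a coset of $\Gamma$, the values of $f_1,f_2,f_3$ can therefore be chosen independently.

It follows that $\max f-\min f$ on this coset is the sum of the three numbers $\max f_k-\min f_k$, and that each of these is a difference of two values of $f$. They are thus nonnegative integers with sum at most one. So at most one $f_k$ is nonconstant on the coset. The points $j_1+t$, $j_2+t$ and $j_3+t$ lie in one coset. Hence at most one $y_k(t)$ is nonzero, and it then equals $f(j_l+t)-f(j_k+t)$.

\medskip
\textbf{Step 2: Reduction modulo $2$.}
Let $\mathcal O$ be the localization of the ring of integers of the $n$-th cyclotomic field at a prime above $2$. Since $n$ is odd, $\mathcal O$ is a discrete valuation ring with maximal ideal $2\mathcal O$, the integer $n$ is a unit, and the $n$-th roots of unity remain distinct modulo $2$. So the residues of the $m_k$, and the values of $X$ and $Y$, lie in $\mathcal O$. By \eqref{eq:lambda}, distinct numbers $\lambda_\alpha$ also remain distinct modulo $2$.

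Let $2^v$ be the largest power of $2$ that divides all residues of $m_1,m_2,m_3$, and let $g_k$ be the reduction of $m_k/2^v$. By \eqref{eq:interp}, $g_k+g_l$ vanishes at every pole of $g_h$. So $g_h(g_k+g_l)+g_kg_l$ has no poles. It vanishes at infinity, and therefore
\begin{equation}\label{eq:conic}
g_1g_2+g_2g_3+g_3g_1=0.
\end{equation}
At least one $g_k$ is nonzero, and by \eqref{eq:conic} it is impossible that exactly two are. If only $g_h$ were nonzero, then by \eqref{eq:interp} it would have at least $(|\Omega_k|+|\Omega_l|)/2$ zeros and at most $|\Omega_h|/2$ poles. This contradicts \eqref{eq:triangle}. Hence all three $g_k$ are nonzero.

\medskip
\textbf{Step 3: We have $v\ge1$.}
Apply Proposition \ref{prop:second} to $(i,i')=(i_1,i_2)$, and put
\[
x(t)=f(j+t)-f(i'-t),\qquad y(t)=f(j'+t)-f(j+t).
\]
Both functions have sum zero. For $\alpha\ne1$, the numbers $X(\alpha)$ and $Y(\alpha)$ are obtained from $\hat x(\alpha)$ and $\hat y(\alpha)$ by multiplication with $(1+\alpha)/(1-\alpha)$. So $X\equiv\hat x$ and $Y\equiv\hat y$ modulo $2$.

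By Proposition \ref{prop:second}(1), $x$ has period $i'-i$, and so we also have $x(t)=f(j'+t)-f(i-t)$. If $x(t)=1$, then $f(j+t)=f(j'+t)=1$. If $x(t)=-1$, then $f(j+t)=f(j'+t)=0$. Hence $x(t)y(t)=0$ for all $t$, and the convolution of $\hat x$ and $\hat y$ is zero. The right side in Proposition \ref{prop:second}(3) therefore vanishes modulo $2$, while the factor $\lambda_\beta-2$ on the left is a unit.

Parts (2) and (3) of that proposition now show that the reductions of $m_X$ and $m_Y$ vanish at each other's poles. Their product has no poles and vanishes at infinity, so one of them is zero. Suppose that $v=0$. Then $m_Y$ reduces to $g_1+g_2$, which is nonzero because $g_1$ and $g_2$ have disjoint sets of poles. By \eqref{eq:X}, $m_X$ has the same residues as $m_3$ at the $\lambda_\alpha$ with $\alpha\in\Omega_3$, so its reduction is nonzero as well. This contradiction shows that $v\ge1$.

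\medskip
\textbf{Step 4: Orders of vanishing at infinity.}
Substitute $\lambda=z+z^{-1}$ and expand in powers of $z$. For $\alpha\ne1$, we have
\[
\frac{1+\alpha}{1-\alpha}\cdot\frac{2-\lambda}{\lambda-\lambda_\alpha}
=-\frac{1+\alpha}{1-\alpha}+\sum_{t\ge1}(\alpha^t-\alpha^{-t})z^t.
\]
Consequently,
\[
(2-\lambda)\,m_k=c_k+\sum_{t\ge1}\big(y_k(t)-y_k(-t)\big)z^t,
\]
where $c_k$ is invariant under Galois conjugation and hence rational. The left side lies in $2^v\mathcal O[[z]]$. By Step 3, the integer $y_k(t)-y_k(-t)$ is even, and so by Step 1 it is zero unless $y_k(t)\neq0$. Thus, for each $t\ge1$, the monomial $z^t$ occurs in at most one of the three series.

Divide by $2^v$ and reduce modulo $2$. We obtain three nonzero power series $\lambda g_1,\lambda g_2,\lambda g_3$ that satisfy the relation \eqref{eq:conic}. Their constant terms lie in $\mathbb F_2$ and satisfy the same relation, so at most one constant term is nonzero. The three series therefore have distinct orders of vanishing at $z=0$. But then their three pairwise products have distinct orders too, and cannot sum to zero. This contradiction completes the proof.
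\end{proof}

\section{Discussion and open problems}\label{sec:disc}

The difference between the two parities is already visible in \eqref{eq:JW}. In an odd cycle, equal covariances must agree path by path. In an even cycle the two paths can compensate for each other, and Proposition \ref{prop:blocks} shows that they can do so all the way around the cycle.

Theorems \ref{thm:even} and \ref{thm:odd} leave one family in which our bound may not be sharp. It consists of the odd cycles with $\omega(n)\ge3$ for which some rotation preserves the vertex colors but not the edge colors. The obstacle is Step 3 above. For an edge color, the factor $(1+\alpha)/(1-\alpha)$ is replaced by $1/(1-\alpha)$, which is not congruent to $1$ modulo $2$. We expect that the conclusion still holds.

\begin{conjecture}
Every covariance class of a colored cycle of odd length is a union of at most two rotation orbits.
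\end{conjecture}

For even $n<12d$, the extremal cycles that we constructed have a reflection symmetry. This range includes all lengths $n=2p$ with $p$ prime.

\begin{problem}
For even $n<12d$, determine the largest size of a covariance class of a colored $n$-cycle whose only symmetry is the identity.
\end{problem}

\end{document}
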